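# Boosting with a Lossless Proper Loss Can Nearly Triple the Bayes Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock & Williamson (2019) designed the Q-loss so that the weight update of their booster, RATBOOST, is exact in integer arithmetic. We show that this property is incompatible with Bayes consistency. Consider any symmetric strictly proper loss whose canonical link is onto $\mathbb R$ and has a Lipschitz inverse. Boost it on the true distribution, with steps proportional to the edge and a near-greedy weak learner whose class has a dense span, and stop at the best iteration. The worst-case ratio of the resulting error to the Bayes error is exactly 1 if the loss is regular in the sense of Reid & Williamson (2010), and exactly 3 otherwise. The lower bound holds for decision stumps in the plane. It persists on samples of size $m$, for every stopping rule that uses $o(m/\log m)$ iterations. No loss in this family whose mirror update is a formula in $+,-,\times,/,|.|$ is regular. For the Q-loss, the worst-case excess error is of order $\sqrt\mu$ as the mass $\mu$ of noise-free examples tends to zero.

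## 1 Introduction

A strictly proper loss is minimized by the true class probability. One therefore expects that boosting such a loss, with enough data and a rich enough model, will find the Bayes classifier. If so, the loss can be chosen freely for its computational merits.

Nock & Williamson (2019) made such a choice. Their Q-loss has a mirror update that needs only $+,-,\times,/,|.|$, so RATBOOST can run without rounding. The Bayes risk of the Q-loss tends to $-\infty$ at 0 and 1. They argue that this does not restrict learning, since the domain can be truncated at a level that the algorithm never uses (Section 2.1 of their supplement). Their Theorem 7 bounds the surrogate risk. Can it be strengthened to convergence of the error to the Bayes error, perhaps after replacing the Q-loss by a better lossless loss?

It cannot. For the losses and the boosting scheme defined in Section 3, we prove the following.

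- Boosting with optimal stopping always approaches the Bayes error if and only if the loss is *regular*, that is, $u\ell_1(u)\to0$ as $u\to0$.
- For every other loss, the worst-case error is three times the Bayes error, and this constant is exact.
- No lossless loss is regular.

For example, there are distributions in the plane with Bayes error 25%, for which stumps have a dense span, and on which every iterate of RATBOOST has error above 37.4%, even with infinite data. Boosting the logistic loss with the same stumps approaches 25%.

The noise-free examples cause the failure. Under the Q-loss, doubling their margins gains a constant amount of risk, however large these margins already are. The booster can be made to pay for this gain by misclassifying noisy examples at every iteration.

Section 2 discusses related work, Section 3 gives definitions and Section 4 states the results. Sections 5 to 9 contain the proofs, and Section 10 concludes.

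## 2 Related work

The population convergence of AdaBoost was studied by Breiman (2004). Consistency was proved with $\ell_1$ regularization by Lugosi & Vayatis (2004), with restricted steps by Zhang & Yu (2005), and for AdaBoost stopped after $m^\alpha$ iterations, $0<\alpha<1$, by Bartlett & Traskin (2007). The closest positive result is that of Telgarsky (2013). It covers smooth, Lipschitz, nonnegative convex losses, with the same stopping times and the same assumptions of density and greediness that we use.

These works pass from surrogate risk to error through calibration inequalities (Bartlett et al., 2006), which need the optimal risk to be finite. Zhang & Yu (2005) do allow an infimum of $-\infty$ in their optimization result, but convergence to $-\infty$ does not by itself bound the error. Our positive result includes losses that are unbounded below, and our condition is also necessary.

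Known negative results have other causes. Long & Servedio (2010) defeat convex potential boosters with label noise, and Mansour et al. (2022) revisit this construction for proper losses. There, the linear model cannot approximate the true class probabilities. The unhinged loss (van Rooyen et al., 2015) is unbounded below and can give poor accuracy (Long & Servedio, 2022), but it is linear and does not estimate probabilities. Newton updates can diverge (Zozoulenko et al., 2026), which is a failure of optimization.

In our example the loss is strictly proper, the model is dense and the surrogate risk converges to its infimum. We know of no earlier example in which boosting fails under these three conditions.

## 3 Definitions

**Losses.** We follow Reid & Williamson (2010). A symmetric strictly proper loss has partial losses $\ell_1(u)=\ell_{-1}(1-u)$, pointwise Bayes risk $\underline L$ and canonical link $\psi\doteq-\underline L'$. We call the loss **admissible** if $\psi$ is a bijection from $(0,1)$ onto $\mathbb R$ and $\sigma\doteq\psi^{-1}$ is $\beta$-Lipschitz for some $\beta$.

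The weight at margin $z$ is $w(z)\doteq\sigma(-z)=1-\sigma(z)$. The convex surrogate $F(z)\doteq(-\underline L)^\star(-z)$ satisfies
$$F'=-w,\qquad F(-z)=F(z)+z,\qquad \ell_1(u)=F(\psi(u)).$$
The logistic loss is admissible. So is the Q-loss with parameter $\varrho>0$, for which $w(z)=\varrho/(2\varrho+z)$ when $z\ge0$, and $\beta=1/(4\varrho)$.

The loss is **regular** if $u\ell_1(u)\to0$ as $u\to0$. Define
$$\lambda\doteq\limsup_{z\to+\infty}z\,w(z)\in[0,\infty].$$
For $u=w(z)$ we have $u\ell_1(u)=w(z)F(-z)$, and $F(-z)/z\to1$. Hence the loss is regular if and only if $\lambda=0$. The Q-loss has $\lambda=\varrho$. Regularity is weaker than $F$ being bounded below, as the tail $w(z)\sim1/(z\log z)$ shows.

The mirror update is $z\diamond u\doteq w(z+w^{-1}(u))$. The loss is **lossless** if one fixed finite formula, built from $z$, $u$, constants and $+,-,\times,/,|.|$, computes $z\diamond u$ for all rational $z$ and all rational $u\in(0,1)$. The Q-loss is lossless (Nock & Williamson, 2019, Lemma 6).

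**Data.** For a distribution $\mathcal D$ of $(x,y)$ with $y\in\{-1,1\}$, let $\bar y\doteq[\![y=1]\!]$ and
$$p(x)\doteq\mathbb P(y=1\mid x),\qquad q(x)\doteq\min\{p(x),1-p(x)\}.$$
The Bayes error is $\mathrm{err}^*\doteq\mathbb E[q]$, and the *clean mass* is $\mu\doteq\mathbb P(q=0)$. We write $\mathrm{err}(H)\doteq\mathbb P(\mathrm{sign}\,H(x)\ne y)$, with $\mathrm{sign}\,0=1$, and $R(H)\doteq\mathbb E[F(yH(x))]$.

Weak hypotheses form a class $\mathcal H$ of functions with values in $[-1,1]$. The class is **complete** for $\mathcal D$ if its span is dense in $L^1$ of the law of $x$. For $H$ in the span, $\|H\|$ is the infimum of $\sum_i|\alpha_i|$ over all representations $H=\sum_i\alpha_ih_i$. A *stump* is a function $\pm\,\mathrm{sign}(x^i-b)$ of one coordinate $x^i$.

**Boosting.** The edge of $h$ at $H$, and the best edge, are
$$\eta(H,h)\doteq\mathbb E[w(yH)\,y\,h]=\mathbb E[(\bar y-\sigma(H))\,h],\qquad \eta^*(H)\doteq\sup_{h\in\mathcal H}|\eta(H,h)|.$$
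Fix $a\in(0,2/\beta)$ and $\kappa\in(0,1]$. A **run** on $\mathcal D$ is any sequence with $H_0=0$ and
$$H_{t+1}=H_t+a\,\eta_t\,h_t,\qquad \eta_t\doteq\eta(H_t,h_t),\qquad|\eta_t|\ge\kappa\,\eta^*(H_t),\tag{1}$$
where $h_t\in\mathcal H$. For the Q-loss and $a\le4\varrho$, this is unquantized RATBOOST with a weak learner that finds the best edge up to a factor $\kappa$. We set $c\doteq1-a\beta/2$ and $\theta\doteq c\kappa$.

## 4 Regularity, losslessness and consistency

Throughout, the loss is admissible and $a,\kappa$ are fixed as above.

**Lemma 1** *Every lossless loss has $0<\lambda<\infty$. In particular, it is not regular.*

The next theorem bounds the harm that an irregular loss can do.

**Theorem 2** *If $\mathcal H$ is complete for $\mathcal D$, every run satisfies*
$$\liminf_t\mathrm{err}(H_t)\le3\,\mathrm{err}^*-4(\mathrm{err}^*)^2.\tag{2}$$
*If moreover $\lambda<\infty$, then*
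$$\liminf_t\mathrm{err}(H_t)\le\mathrm{err}^*+\sqrt{\beta\lambda\mu\,(1+1/\theta)}.\tag{3}$$

Bound (2) resembles the nearest neighbour bound of Cover & Hart (1967), with leading constant 3 instead of 2. Our main result gives the corresponding lower bounds.

**Theorem 3** *Let $\varepsilon>0$. In each of the following cases there is a distribution on $[0,1]^2\times\{-1,1\}$ for which stumps are complete, and on which the stated bound holds for every run with stumps and every $t\ge0$.*

*(i) The loss is not regular. Then $\mathrm{err}^*>0$ and $\mathrm{err}(H_t)\ge(3-\varepsilon)\,\mathrm{err}^*$.*

*(ii) The loss is the Q-loss and $\mu\in(0,1)$ is given. Then the clean mass is $\mu$, and*
$$\mathrm{err}^*=\frac{1-\sqrt\mu}2,\qquad\mathrm{err}(H_t)\ge\frac{1-\mu}2-\varepsilon.$$

Taking $\mu=1/4$ in (ii) gives the example of the introduction. The three statements together yield a dichotomy.

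**Corollary 4** *The supremum of $\inf_t\mathrm{err}(H_t)/\mathrm{err}^*$, over all distributions with $\mathrm{err}^*>0$, complete classes and runs, equals 1 if the loss is regular and 3 otherwise. It equals 3 for every lossless loss.*

For the Q-loss with $\kappa=1$ and $a\le4\varrho$, we have $\beta\lambda=1/4$ and $\theta\ge1/2$. So the worst-case excess error of optimally stopped RATBOOST at clean mass $\mu$ lies between $(\sqrt\mu-\mu)/2$ and $\sqrt{3\mu}/2$. By Theorem 2, it is zero when labels are deterministic everywhere or nowhere.

The dichotomy carries over to samples. Let $\hat H_t$ be a run on the empirical distribution of $m$ i.i.d. examples from $\mathcal D$. Errors are still measured on $\mathcal D$.

**Theorem 5** *(i) Suppose the loss is regular, and $\mathcal H$ is $\{-1,1\}$-valued, complete and of finite VC dimension. If $T_m\to\infty$, then $\min_{t\le T_m}\mathrm{err}(\hat H_t)\to\mathrm{err}^*$ in probability.*

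*(ii) The distributions in Theorem 3 can be chosen so that the following also holds. If $T_m=o(m/\log m)$, then with probability tending to 1 the lower bound of Theorem 3 holds for all $\hat H_t$ with $t\le T_m$ simultaneously.*

Part (ii) applies to any rule for choosing $t\le T_m$, even one that knows $\mathcal D$. Its range includes all the stopping times $m^\alpha$ mentioned in Section 2.

## 5 Proof of Lemma 1

Resolving the absolute values in all possible ways gives finitely many rational functions $P_i/Q_i$. At each rational point, $z\diamond u$ equals one of them whose denominator does not vanish there.

Since $w(z)=z\diamond\frac12$ is continuous, at each large real $z$ it agrees with one of finitely many univariate rational functions. Distinct rational functions take distinct values for large $z$. By continuity, $w$ therefore equals a single rational function $r$ on some interval $(z_*,\infty)$. This function is not constant.

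Also by continuity, the closed sets $\{(z,u):Q_i(z,u)\,(z\diamond u)=P_i(z,u)\}$ cover $\mathbb R\times(0,1)$. One of them, given by $P/Q$, must contain a nonempty open subset of $(0,\infty)\times(0,w(z_*))$. Substituting $u=r(z')$ gives
$$Q(z,r(z'))\;r(z+z')=P(z,r(z'))\tag{4}$$
on an open set, and hence as an identity of rational functions.

Suppose $r$ has degree at least 2. For all but finitely many $\omega\in\mathbb C$, there are $z_1\ne z_2$ with $r(z_1)=r(z_2)=\omega$. Choose such an $\omega$ with $Q(\cdot,\omega)\not\equiv0$. Then (4) gives $r(z+z_1)\equiv r(z+z_2)$. This is impossible, because a periodic rational function is constant.

So $r$ has degree 1. It is positive for large $z$ and vanishes at infinity, so $r(z)=\lambda/(z+b)$ with $0<\lambda<\infty$. ■

## 6 Basic properties of runs

Let $s_t\doteq a\sum_{i<t}|\eta_i|$. Since $F'$ is $\beta$-Lipschitz and $|h_t|\le1$,
$$R(H_t)-R(H_{t+1})\ \ge\ ca\eta_t^2\ \ge\ \theta\,\eta^*(H_t)\,(s_{t+1}-s_t).\tag{5}$$
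Using $|\eta_i|\le1$, and then (5) with the Cauchy–Schwarz inequality, we get
$$\|H_t\|\le s_t\le at,\qquad s_t^2\le\frac{at}c\,\big(F(0)-R(H_t)\big).\tag{6}$$
The next lemma is a version of the comparison argument of Zhang & Yu (2005). We need its bound to be independent of the distribution.

**Lemma 6** *For all $g,\zeta>0$ there is $T(g,\zeta)$ such that, on every distribution, every run satisfies $R(H_t)\le R(G)+\zeta$ whenever $\|G\|\le g$ and $t\ge T(g,\zeta)$.*

**Proof** Suppose $R(H_t)>R(G)+\zeta$. By (5), the same holds for all $H_i$ with $i\le t$. As $F$ is 1-Lipschitz, $F(0)-R(H_i)\le g$, so $s_i\le\sqrt{agi/c}$ by (6). Convexity gives
$$\zeta<R(H_i)-R(G)\le\eta^*(H_i)\,(g+s_i).$$
Summing (5) yields
$$g\ \ge\ ca\sum_{i<t}\frac{\kappa^2\zeta^2}{\big(g+\sqrt{agi/c}\,\big)^2}.$$
The series diverges, which bounds $t$. ■

## 7 Proof of Theorem 2

We first bound the error of nearly stationary classifiers, and then find such classifiers along the run.

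**Lemma 7** *Let $\mathcal H$ be complete, and let $H^{(n)}$ be elements of its span with $\eta^*(H^{(n)})\to0$. Then*
$$\limsup_n\mathrm{err}(H^{(n)})\le3\,\mathrm{err}^*-4(\mathrm{err}^*)^2.$$
*If also $\lambda<\infty$ and $\limsup_n\eta^*(H^{(n)})\|H^{(n)}\|\le\Lambda$, then*
$$\limsup_n\mathrm{err}(H^{(n)})\le\mathrm{err}^*+\sqrt{\beta(\Lambda+\lambda\mu)}.$$

**Proof** Let $y^*(x)$ be the Bayes label, $z_n\doteq y^*H^{(n)}$ and $v_n\doteq w(z_n)$. Then $v_n-q=y^*\,(p-\sigma(H^{(n)}))$, which is at most 1 in absolute value. Completeness and $\eta^*(H^{(n)})\to0$ give
$$\mathbb E[(v_n-q)f]\to0\quad\text{for every }f\in L^1.\tag{7}$$
Where $H^{(n)}$ disagrees with $y^*$ we have $v_n\ge1/2$. Hence
$$\mathrm{err}(H^{(n)})-\mathrm{err}^*\le\mathbb E\big[(1-2q)\,[\![v_n\ge1/2]\!]\big].\tag{8}$$
The right-hand side is at most $2\,\mathbb E[(1-2q)v_n]$. By (7), this tends to $2\,\mathbb E[q(1-2q)]\le2\,\mathrm{err}^*-4(\mathrm{err}^*)^2$, which proves the first claim.

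For the second claim, we start from
$$\mathbb E[(q-v_n)z_n]\le\eta^*(H^{(n)})\,\|H^{(n)}\|.\tag{9}$$
Fix $\tau\in(0,1/2)$ and $\epsilon>0$. Choose $z_\epsilon>0$ such that $zw(z)\le\lambda+\epsilon$ for $z\ge z_\epsilon$.

*Case 1: $q\ge\tau$.* As $w$ is decreasing and $\beta$-Lipschitz,
$$(q-v_n)z_n\ge(q-v_n)^2/\beta+(q-v_n)\,w^{-1}(q).$$
The function $w^{-1}(q)$ is bounded on this set. So the integral of the last term over this set tends to 0, by (7).

*Case 2: $q<\tau$.* Considering $z_n\le0$, $0<z_n<z_\epsilon$ and $z_n\ge z_\epsilon$ in turn gives
$$(q-v_n)z_n\ge-(\lambda+\epsilon)-z_\epsilon v_n.$$
Also $(q-v_n)^2\le q+v_n$. By (7), the integral of $v_n$ over this set has a limit of at most $\tau$.

Putting both cases into (9),
$$\limsup_n\mathbb E[(v_n-q)^2]\le\beta\big(\Lambda+(\lambda+\epsilon)\,\mathbb P(q<\tau)+z_\epsilon\tau\big)+2\tau.$$
Letting $\tau\to0$ and then $\epsilon\to0$ bounds the left-hand side by $\beta(\Lambda+\lambda\mu)$. Finally, the integrand in (8) is at most $|v_n-q|+(v_n-q)$. We conclude with (7) and the Cauchy–Schwarz inequality (end of the proof of Lemma 7). ■

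If $s_t$ is bounded, then $\eta^*(H_t)\to0$ and Lemma 7 applies with $\Lambda=0$. Assume from now on that $s_t\to\infty$.

We have $R(H_t)\ge F(s_t)=-o(s_t)$. If $\eta^*(H_t)$ were eventually bounded away from 0, then (5) would make $R(H_t)$ decrease linearly in $s_t$. So $\liminf_t\eta^*(H_t)=0$, and Lemma 7 gives (2).

Now let $\lambda<\infty$, so that $F(s)\ge-(\lambda+o(1))\log s$. The conditional risk of $H$ at $x$ is at least $F(|H|)+q|H|$, which is bounded below uniformly on $\{q\ge\tau\}$. Hence $R(H_t)\ge\mathbb P(q<\tau)F(s_t)-C_\tau$ for a constant $C_\tau$. Letting $t\to\infty$ and then $\tau\to0$,
$$\liminf_t\frac{R(H_t)}{\log s_t}\ge-\lambda\mu.\tag{10}$$
Suppose that $\eta^*(H_t)s_t\ge\Lambda'>\lambda\mu/\theta$ for all large $t$. Then (5) gives
$$R(H_t)-R(H_{t+1})\ge\theta\Lambda'\log(s_{t+1}/s_t),$$
and summing contradicts (10). So Lemma 7 applies along a subsequence with $\Lambda=\lambda\mu/\theta$, which gives (3). ■

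**Remark:** selecting times at which the edge times the path length is small goes back to the analysis of projection pursuit by Jones (1987).

## 8 Proof of Theorem 3

### 8.1 Comments on the construction

If the risk of a classifier $G$ is stationary under rescaling, then $\mathbb E[(\sigma(G)-p)G]=0$. A clean example with margin $z$ contributes $-zw(z)$ to this expectation. For an irregular loss, the contribution does not vanish as $z$ grows, so the noisy examples have to offset it.

We turn this offset into classification errors using even cycles. A function on the edges of an even cycle is a sum of functions of the endpoints if and only if its alternating sum is zero. This is a classical obstruction in approximation by sums $f^1(x^1)+f^2(x^2)$ (Diliberto & Straus, 1951). We put all clean examples on one edge. That edge can then have a large score only if the scores of the noisy edges oscillate.

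A single cycle would make stumps incomplete. We therefore use longer and longer cycles, each folded onto the previous one. We reveal them to the booster so slowly that it always stays close to a stationary classifier with large error.

### 8.2 Detailed proof

Choose $q_0\in(0,1/2)$ and $z_+,z_->0$ with $\sigma(-z_-)<q_0$. Put
$$A\doteq\frac1{\sigma(z_+)-q_0},\qquad B\doteq\frac1{q_0-\sigma(-z_-)},\qquad z_0\doteq\min\{z_+,-\psi(q_0)\}>0.$$
Let $\mu\in(0,1)$ and $\nu\doteq1-\mu$ satisfy
$$\frac\nu{A+B}<\frac{\lambda\mu}{z_++z_-}.\tag{11}$$
Define
$$\bar e\doteq\nu q_0+\nu(1-2q_0)\frac A{A+B}.$$
Given $\delta>0$, we construct a distribution with clean mass $\mu$ and Bayes error $\nu q_0$, for which stumps are complete and
$$\mathrm{err}(H_t)\ge\min\{\bar e,1/2\}-\delta\qquad\text{for all }t.\tag{12}$$
Step 5 chooses the parameters.

**Step 1: folded cycles.**

**Lemma 8** *There are random variables $Z\in\{0,1\}$ and $y^\circ\in\{-1,1\}$, finitely valued variables $V_k^1,V_k^2$ for $k\ge1$, and scores $S^\circ_k=f_k^1(V_k^1)+f_k^2(V_k^2)$ with the following properties. We have $\mathbb P(Z=0)=\mu$. Given $Z$ and all the $V_k^i$, the probability that $y^\circ=1$ is 1 if $Z=0$ and $q_0$ if $Z=1$. Moreover, for $i=1,2$ and all $k$:*

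*(a) $V_k^i$ is a function of $V_{k+1}^i$;*

*(b) $\mathbb E\big[[\![y^\circ=1]\!]-\sigma(S_k^\circ)\mid V_k^i\big]=0$;*

*(c) $|S_k^\circ|\ge z_0$ and $\mathbb P(y^\circ S_k^\circ<0)\ge\bar e-\delta/3$;*

*(d) $Z$ and $V_k^2$ are almost surely functions of $(V_l^1)_{l\ge1}$.*

**Proof** Let $z(n)\doteq nz_++(n-1)z_-$. As $w$ is decreasing and $z(n+1)/z(n)\to1$, we have $\limsup_nz(n)w(z(n))=\lambda$. By (11), the set
$$\mathcal N\doteq\Big\{n\ge2:\ \mu\,w(z(n))>\frac{\nu}{n(A+B)}\Big\}$$
is infinite. Fix numbers $\nu>\nu_1>\nu_2>\dots>\max\{0,\nu-\delta/3\}$. We shall choose $n_1<n_2<\dots$ in $\mathcal N$, and set
$$\phi_k\doteq\frac{\nu_k}{n_k(A+B)},\qquad d_k\doteq\frac{\mu\,w(z(n_k))-\phi_k}{\sigma(z(n_k))-q_0}.$$
Both numbers are positive, and both tend to 0 as $n_k\to\infty$.

*The graphs.* The bipartite graph $\Gamma_k$ consists of one cycle and finitely many isolated edges. The cycle has vertices $0,\dots,2n_k-1$, with even vertices on side 1 and odd vertices on side 2. Its edge $e_l$ joins $l-1$ and $l$ modulo $2n_k$.

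Each edge carries a clean mass ($Z=0$), a noisy mass ($Z=1$) and a score. Its *residual* is its mass of positive labels minus $\sigma(\text{score})$ times its total mass.

| edge | clean mass | noisy mass | score | residual |
|---|---|---|---|---|
| $e_0$ | $\mu$ | $d_k$ | $z(n_k)$ | $+\phi_k$ |
| $e_l$, $l$ odd | 0 | $\phi_kA$ | $z_+$ | $-\phi_k$ |
| $e_l$, $l\ne0$ even | 0 | $\phi_kB$ | $-z_-$ | $+\phi_k$ |
| isolated | 0 | set below | $\psi(q_0)$ | 0 |

The path $e_1,\dots,e_{2n_k-1}$ has total mass $\nu_k-\phi_kB$. We always take $n_k$ large enough that
$$\nu_k-\phi_kB>\nu_{k+1}.\tag{13}$$
We also take $n_1$ large enough that $\nu_1+d_1<\nu$. One isolated edge then brings the total noisy mass of $\Gamma_1$ to $\nu$.

*The folding.* Given $\Gamma_k$, write $n=n_k$, and let $m_l$ be the mass of $e_l$ for $1\le l\le2n-1$. By (13), every sufficiently large $n'=n_{k+1}\in\mathcal N$ satisfies
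$$\Big\lfloor\frac{m_ln'}{\nu_{k+1}}\Big\rfloor\ge1\ \text{ for all }l,\qquad\sum_l\Big\lfloor\frac{m_ln'}{\nu_{k+1}}\Big\rfloor\ge n'+n-1,\qquad d_{k+1}<d_k.$$
Choose integers $1\le j_l\le m_ln'/\nu_{k+1}$ whose sum is $n'+n-1$. Walk from vertex 0 to vertex $2n-1$, crossing $e_l$ exactly $2j_l-1$ times in a row before moving to $e_{l+1}$. This walk has length $2n'-1$. It defines a side-preserving graph homomorphism $\pi_k$ from the new cycle to the old one, which maps $e_0$ to $e_0$.

The $2j_l-1$ consecutive edges that are mapped to $e_l$ have total mass less than
$$j_l\,\phi_{k+1}(A+B)=j_l\,\nu_{k+1}/n'\le m_l.$$
So no edge of $\Gamma_k$ receives more noisy mass than it carries. For each edge $e$ of $\Gamma_k$, add to $\Gamma_{k+1}$ an isolated edge that is mapped to $e$ and carries the missing noisy mass. Now $\pi_k$ sends the clean and noisy masses of $\Gamma_{k+1}$ exactly to those of $\Gamma_k$.

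*The variables.* By the Kolmogorov extension theorem, there are $Z$ and random edges $E_k$ of $\Gamma_k$ such that $\pi_k(E_{k+1})=E_k$ and $(Z,E_k)$ has the tabulated law. Draw $y^\circ$ given $Z$, independently of the edges. Let $V_k^i$ be the endpoint of $E_k$ on side $i$, and let $S_k^\circ$ be the score of $E_k$.

The scores of the even edges of the cycle sum to $z(n_k)-(n_k-1)z_-=n_kz_+$, as do those of the odd edges. So $S_k^\circ$ has the required additive form.

Property (a) holds because $\pi_k$ preserves sides. Property (b) holds because the residuals sum to zero at each vertex. For (c), the bound on $|S_k^\circ|$ follows from the table, since $z_->-\psi(q_0)$. The odd edges have a positive score and total noisy mass $\nu_kA/(A+B)$. So the error is at least
$$\nu q_0+(1-2q_0)\,\nu_k\frac A{A+B}\ \ge\ \bar e-\delta/3.$$

For (d), fix $k<l$. The preimages of the cycle edges of $\Gamma_k$ divide the cycle of $\Gamma_l$ into $2n_k$ arcs. Given $V_l^1$, choose an incident edge, preferring $e_0$, and map it to $\Gamma_k$. The result is $E_k$ unless $V_l^1$ is an endpoint of an arc and $E_l\ne e_0$. This event has probability at most $2n_k\phi_l(A+B)\le2n_k/n_l$, which tends to 0 as $l\to\infty$. So $E_k$ is almost surely a function of $(V_l^1)_l$. Since $d_k\to0$, almost surely $Z=0$ if and only if $E_k=e_0$ for all $k$ (end of the proof of Lemma 8). ■

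**Step 2: revealing the cycles slowly.** Let $\xi$ be an independent uniform sign, and let the label be $y\doteq\xi y^\circ$. For $k\ge1$, put $I_k^i\doteq(\xi,V_k^i)$ and $S_k\doteq\xi S_k^\circ$. Let $I_0^i$ be constant and $S_0\doteq0$. By (b) and the symmetry of $\sigma$,
$$\mathbb E[\bar y-\sigma(S_k)\mid I_k^i]=0\qquad\text{for all }k\ge0.$$
Set
$$b_0\doteq\int_0^{z_0}\big(\sigma(z_0)-\sigma(z)\big)\,\mathrm dz>0,\qquad\zeta\doteq b_0\delta/12.$$
For $k\ge1$, choose an integer $K_k\ge1$ with $|R(S_k)-R(S_{k-1})|\le K_k\zeta$, where $R(S)$ stands for $\mathbb E[F(yS)]$. Let $W_k$ be uniform on $\{1,\dots,K_k\}$ and independent of everything else.

Number the pairs $(k,l)$ with $1\le l\le K_k$ lexicographically, as *stages* $j=1,2,\dots$. At stage $j=(k,l)$, define
$$N_j\doteq k-1+[\![W_k\le l]\!],\qquad D_j^i\doteq(W_1,\dots,W_k,I^i_{N_j}),\qquad G_j\doteq S_{N_j}.$$
Let $D_0^i$ be constant and $G_0\doteq0$.

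The level $N_j$ is nondecreasing in $j$, so $D_j^i$ determines $D_{j-1}^i$. The score $G_j$ is a function of $D_j^1$ plus a function of $D_j^2$. Since the $W_k$ are independent of the rest,
$$\mathbb E[\bar y-\sigma(G_j)\mid D_j^i]=0,\qquad|R(G_{j+1})-R(G_j)|\le\zeta\qquad\text{for all }j\ge0.\tag{14}$$

**Step 3: embedding in the plane.** Let $U_j$ be uniform on $\{1,\dots,M_j\}$ and independent of everything else. The integers $M_j$ are chosen below. The coordinate $x^i$ encodes the sequence
$$(U_1,D_1^i,U_2,D_2^i,\dots).$$
Precisely, identify its $l$-th term with a digit $\omega_l\in\{0,\dots,r_l-1\}$, where $r_l$ is the number of values of that term, and set
$$x^i\doteq\sum_{l\ge1}\frac{2\omega_l}{(2r_1)\cdots(2r_l)}\in[0,1].$$
This encoding is injective. Distinct prefixes of the same length occupy disjoint intervals. Let $\mathcal D$ be the law of $((x^1,x^2),y)$.

The coordinate $x^1$ determines $\xi$ and all the $U_j$, $W_k$ and $V_k^1$. By (d), it almost surely determines $Z$ and $x^2$. Step functions of $x^1$ are therefore dense in $L^1$, so stumps are complete. Also $q(x)=q_0Z$, so the clean mass is $\mu$ and $\mathrm{err}^*=\nu q_0$.

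The score $G_j$ is a step function of $x^1$ plus a step function of $x^2$, each determined by the prefix of length $2j$. Hence $\|G_j\|\le g_j$ for some $g_j\ge1$ that depends on $M_1,\dots,M_j$ but not on later $M_l$.

We may therefore set $t_0\doteq0$ and $M_1\doteq1$, and choose integers recursively for $j\ge1$ so that
$$t_j\ge\max\big\{T(g_j,\zeta),\ t_{j-1}+1,\ g_j^2\big\},\qquad M_{j+1}\ge\max\Big\{\frac{2at_j}\zeta,\ \frac{3t_j}\delta,\ 2^j\Big\}.\tag{15}$$
This is not circular, because $T(g,\zeta)$ in Lemma 6 does not depend on the distribution. The terms $g_j^2$ and $2^j$ are needed only in Section 9.

**Step 4: every iterate has large error.**

**Lemma 9** *Let $j\ge1$, and let $H$ be a combination of at most $t_j$ stumps with $\|H\|\le at_j$. If $R(H)\le R(G_j)+3\zeta$, then $\mathrm{err}(H)\ge\min\{\bar e,1/2\}-\delta$.*

**Proof** Let $\mathcal F_j^i$ be generated by $U_1,\dots,U_{j+1}$ and $D_j^i$. Its atoms are the prefixes of $x^i$ of length $2j+1$, and each has probability at most $1/M_{j+1}$. A threshold splits at most one atom. So a stump on $x^i$ agrees with an $\mathcal F_j^i$-measurable sign, except on an event of probability at most $1/M_{j+1}$.

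By (14) and the independence of the $U_l$, the variable $\bar y-\sigma(G_j)$ is orthogonal to all $\mathcal F_j^i$-measurable functions, for $i=1,2$. It is thus orthogonal to $G_j$, and $\eta^*(G_j)\le2/M_{j+1}$.

The derivative of $z\mapsto F(yz)$ is $\sigma(z)-\bar y$. Consequently, every $H$ in the span satisfies
$$R(H)-R(G_j)\ \ge\ \mathbb E\Big[\int_{G_j}^{H}\big(\sigma(z)-\sigma(G_j)\big)\,\mathrm dz\Big]-\frac{2\|H\|}{M_{j+1}}.\tag{16}$$
The integral is always nonnegative. It is at least $b_0$ when $|G_j|\ge z_0$ and $HG_j\le0$. Under our assumptions, its expectation is at most $4\zeta$ by (15). Hence
$$\mathbb P(N_j\ge1,\ HG_j\le0)\le4\zeta/b_0=\delta/3.$$
With (c), and since $N_j$ is a function of the $W_k$, this gives
$$\mathbb P(N_j\ge1,\ \mathrm{sign}\,H\ne y)\ge\bar e\,\mathbb P(N_j\ge1)-2\delta/3.$$

Outside an event of probability at most $t_j/M_{j+1}\le\delta/3$, $H$ equals a function of $U_1,\dots,U_{j+1},D_j^1,D_j^2$. On $\{N_j=0\}$, that function depends only on the $U_l$ and $W_1$. These variables are independent of $y$, which is uniform. Hence
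$$\mathbb P(N_j=0,\ \mathrm{sign}\,H\ne y)\ge\tfrac12\,\mathbb P(N_j=0)-\delta/3.$$
Adding the last two bounds proves the claim (end of the proof of Lemma 9). ■

Given $t$, choose $j\ge1$ with $t_{j-1}\le t\le t_j$. Then
$$R(H_t)\le R(G_{j-1})+\zeta\le R(G_j)+2\zeta.$$
The first inequality is Lemma 6 if $j\ge2$, and follows from (5) if $j=1$. The second follows from (14). By (6), Lemma 9 applies to $H_t$, which proves (12).

**Step 5: choice of parameters.** Note that
$$\frac A{A+B}=\frac{q_0-\sigma(-z_-)}{\sigma(z_+)-\sigma(-z_-)}.\tag{17}$$

*Case (i).* The ratio (17) is at most $2q_0$, and tends to $2q_0$ as $z_+\to0$ and $z_-\to\infty$. Thus $\bar e\le3q_0$, and $\bar e/(\nu q_0)$ tends to $3-4q_0$. The latter ratio does not depend on $\mu$. Choose $q_0\le1/6$ and $z_+,z_-$ so that it exceeds $3-\varepsilon/2$. Since $\lambda>0$, condition (11) holds for $\mu$ close enough to 1. Take $\delta=\varepsilon\nu q_0/2$ in (12).

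*Case (ii).* Write $r\doteq\sqrt\mu$ and take $q_0=1/(2+2r)$, so that $\nu q_0=(1-r)/2$. Consider first the limiting values $z_+=0$ and $z_-=4\varrho r/(1-r)$. They give
$$\sigma(-z_-)=\frac{1-r}{2+2r},\qquad A=B=\frac{2+2r}r,\qquad\bar e=\frac{1-\mu}2.$$
Both sides of (11) then equal $r(1-r)/4$. Decreasing $z_-$ slightly lowers the left-hand side and raises the right-hand side. The inequality remains strict for small enough $z_+>0$. By continuity we can keep $\bar e\ge(1-\mu)/2-\varepsilon/2$. Take $\delta=\varepsilon/2$ in (12). ■

**Remark:** for the Q-loss, completeness and $\mu>0$ give $\inf_HR(H)=-\infty$, so $R(H_t)\to-\infty$ by Lemma 6. On our distribution, RATBOOST thus reaches every target value of the surrogate risk. There is no conflict with Nock & Williamson (2019, Theorem 7).

## 9 Proof of Theorem 5

Hats denote empirical quantities. We use the following standard bounds, under the usual measurability conditions. For a $\{-1,1\}$-valued class of finite VC dimension, there is $C$ such that for all $b\ge1$,
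$$\mathbb E\sup_{\|H\|\le b}|\hat R(H)-R(H)|\le\frac{Cb}{\sqrt m},\qquad\mathbb E\sup_{\|H\|\le b,\ h\in\mathcal H}|\hat\eta(H,h)-\eta(H,h)|\le\frac{Cb}{\sqrt m}.\tag{18}$$
They follow from symmetrization, the contraction principle and the $O(m^{-1/2})$ Rademacher complexity of the convex hull of a VC class (Boucheron et al., 2005, Section 3). For the second bound, write the product $(\bar y-\sigma(H))h$ as a difference of squares before contracting.

**Part (i).** Fix $\delta>0$. We claim that there is $T$ such that every run, on every distribution, has an iterate $t<T$ with
$$\eta^*(H_t)\,(1+s_t)\le\delta.$$
Suppose this fails for all $t<T$. Summing (5) gives $\theta\delta\log(1+s_T)\le F(0)-F(s_T)$. As $\lambda=0$, we have $F(0)-F(s)=o(\log s)$. So $s_T\le s_\delta$, for a constant $s_\delta$ that does not depend on the distribution or on $T$. On the other hand, $s_T\ge Ta\kappa\delta/(1+s_\delta)$. This bounds $T$ and proves the claim.

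Apply the claim to the empirical run, and use (18) with $b=1+aT$. With probability tending to 1, some $t<T\le T_m$ satisfies
$$\eta^*(\hat H_t)\,(1+\|\hat H_t\|)\le2\delta,$$
where the edge is now computed on $\mathcal D$. By Lemma 7 with $\Lambda=\lambda=0$, the supremum of $\mathrm{err}(H)-\mathrm{err}^*$ over all $H$ satisfying this inequality tends to 0 with $\delta$. This proves (i).

**Part (ii).** Take the distribution of Section 8, and assume without loss of generality that $T_m\ge1$. If $\|H\|\le2^j$, then (14), (15) and (16) give $R(H)\ge F(0)-j\zeta-2$. So there is $C'$ such that
$$F(0)-R(H)\le C'\log(2+\|H\|)\qquad\text{for all }H\text{ in the span}.\tag{19}$$
Define $b_m>0$ by
$$b_m^2\doteq T_m+\frac{aT_m}c\big(C'\log(2+aT_m)+\zeta\big).$$
Then $b_m=o(\sqrt m)$. By (18), with probability tending to 1,
$$|\hat R(H)-R(H)|\le\zeta/2\qquad\text{whenever }\|H\|\le b_m+a.\tag{20}$$
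Assume (20). We show by induction that $\hat s_t\le b_m$ for all $t\le T_m$. If $\hat s_{t-1}\le b_m$, then $\|\hat H_t\|\le\min\{b_m+a,\ aT_m\}$. So (6), (19) and (20) give $\hat s_t^2\le b_m^2$.

Now let $t\le T_m$, and choose $j\ge1$ with $t_{j-1}\le t\le t_j$. By (15), $\|G_{j-1}\|\le\sqrt{t_{j-1}}\le b_m$. Apply Lemma 6 to the empirical distribution, or (5) if $j=1$. Together with (20) and (14), this yields
$$R(\hat H_t)\ \le\ \hat R(G_{j-1})+\tfrac32\zeta\ \le\ R(G_{j-1})+2\zeta\ \le\ R(G_j)+3\zeta.$$
Lemma 9 now gives (12) for $\hat H_t$. ■

## 10 Conclusion

For admissible losses, regularity decides whether the scheme (1) is consistent, and an exact mirror update in integer arithmetic rules out regularity.

The obstruction comes from computing each weight from the previous weight. If margins are stored instead, one can use $w(z)=2/(2+z)^2$ for $z\ge0$, extended by symmetry. This weight is computable in integer arithmetic and defines a regular admissible loss, so Theorem 5(i) applies to it.

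Our distributions are singular, and they depend on the loss and on $a$, $\kappa$ and $\varepsilon$. We have not shown that the failure occurs for smooth densities, for deeper trees as weak hypotheses, or on samples beyond $o(m/\log m)$ iterations.
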